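# Learning to Defer One Model at a Time Takes $d\cdot\exp(\varepsilon^{-1+o(1)})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-ratio deferral rule compares two reweightings of the input distribution, one for each model. If each reweighting could be learned from its own model alone, any two models could be paired without further training. We determine what this costs. To come within $\varepsilon$ of the best rejector in a class of VC dimension $d\ge 2\log_2(1/\varepsilon)$, training on the pair takes $O(d/\varepsilon^2)$ examples. Separate training takes $d\cdot\exp(\varepsilon^{-1+o(1)})$ in the worst case.

The lower bound is unconditional and covers all estimators. It holds even when the input distribution is known, Chow's rule lies in the class, the two learners share their data and randomness, and an oracle picks the threshold. It also gives an exponential separation between direct and two-step density-ratio classification. The matching upper bound uses KL-ideal distributions built from loss estimates at many scales. It holds for every bounded task loss and for all deferral costs at once, and it extends to any number of experts.

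## 1 Introduction

Prediction systems increasingly choose among several models and human experts, and the available choices change often. Learning to defer (L2D) studies how to make this choice for each input (Madras et al., 2018; Mozannar and Sontag, 2020). In its post-hoc form the models are frozen and only the routing rule is trained (Jitkrittum et al., 2023; Mao et al., 2023).

Post-hoc methods follow one of two designs. A *joint* method fits a rule to the losses of all the models being compared. A *separate* method fits one score per model and compares the scores at test time. The second design lets a new model join a pool without disturbing the others (Jitkrittum et al., 2025). Its usual justification is that accurate estimates of each conditional loss recover Chow's rule (Chow, 1970). Under smoothness assumptions on those losses, such plug-in routers are even minimax optimal (Somerstep et al., 2025). This justification says nothing when the individual losses are too complicated to estimate, although the best deferral rule may still be simple.

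Soen et al. (2026) bring the two designs together. They give each model an *ideal distribution*, whose definition involves no other model, and defer by thresholding a density-ratio. Yet they learn this ratio jointly, with a loss that involves both models. They also ask for guarantees covering general task losses, several costs at once, and several experts. Their framework raises a basic question: **is joint training necessary, or can ideal distributions be learned one model at a time?**

It is not enough to show that each ideal distribution is hard to estimate. Two inaccurate estimates can have errors that cancel in their ratio, and a lower bound has to rule out every such cancellation. The same issue underlies the advice to estimate density-ratios directly (Sugiyama et al., 2012), whose merit is still debated (Tomaselli et al., 2025).

The closest earlier lower bound is due to Long et al. (2007). In a framework based on Goldberg (2006), they give a problem that a discriminative learner solves and no generative learner does. There each learner sees only the inputs of one class. In L2D both learners see the same inputs and may know their distribution. On the algorithmic side, a jointly trained predictor can serve many decision problems if it passes tests built from its own decisions (Gopalan et al., 2023). A separate learner cannot run these tests, because its decisions depend on an unknown partner. Hierarchies of increasingly strong tests appear in Dwork and Tankala (2025), where the level finally used depends on the target.

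Our contributions are as follows.

- *The price of separate training*: The worst-case sample complexity is $d\cdot\exp(\varepsilon^{-1+o(1)})$ (Theorem 3.1).
- *A lower bound for all estimators*: The exponential factor is needed already for the zero-one loss, a single cost, and a known marginal (Theorem 3.2). It also applies to two-step density-ratio estimation (Corollary 3.3).
- *Ideal distributions that attain it*: Independently learned weights compete with any VC class at all costs, for any bounded loss. For $M$ models, the sample size is quasi-polynomial in $M$ (Theorem 4.3).

## 2 Settings

Let $(X,Y)\sim\mathsf P$ on $\mathcal X\times\mathcal Y$, with input marginal $\mathsf P_{\rm x}$, and let $\ell$ be a task loss with values in $[0,1]$. For fixed models $h_1,\dots,h_M$, put $L_m=\ell(X,Y,h_m(X))$. Given costs $c\in[0,1]^M$, a router $r:\mathcal X\to\triangle([M])$ has risk

$$\mathcal L(r;c)=\mathbb E\sum_{m=1}^M r_m(X)(L_m+c_m).$$

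For a base model $h$ and an expert $h^{(e)}$, we identify a rejector $r:\mathcal X\to\{0,1\}$ with the router $(1-r,r)$. The benchmark is a class $\mathcal R$ of rejectors, taken countable to avoid measurability questions. We write $[\![\cdot]\!]$ for an indicator and $\log$ for the natural logarithm.

**Density-Ratio Deferral.** The marginal KL-ideal distribution of $h$ at temperature $\gamma$ reweights $\mathsf P_{\rm x}$ by

$$w(x)=\exp\big(-\mathbb E[\ell(X,Y,h(X))\mid X=x]/\gamma\big).\tag{1}$$

Deferral uses the rule $[\![w/w^{(e)}\le\tau]\!]$, with normalizing constants absorbed in $\tau$ (Soen et al., 2026). We allow a learner to output any positive weight, whether or not it approximates (1).

**Definition 2.1.** A *separate learner* is a pair of maps $\mathcal A,\mathcal A^{(e)}$. Given an i.i.d. sample $\mathcal S$ of $n$ labelled examples and a shared random seed $\rho$, they return positive functions

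$$w=\mathcal A(\mathcal S,h,\rho),\qquad w^{(e)}=\mathcal A^{(e)}(\mathcal S,h^{(e)},\rho).$$

Its *regret* against $\mathcal R$ is

$$\mathbb E_{\mathcal S,\rho}\Big[\inf_{\tau}\mathcal L\big([\![w/w^{(e)}\le\tau]\!];0\big)\Big]-\inf_{r\in\mathcal R}\mathcal L(r;0).$$

Each map has full access to its own model and unlimited computation. The threshold is chosen afterwards, with knowledge of $\mathsf P$ and both models. The only restriction is that neither map sees the other model.

**Definition 2.2.** Let $n_{\rm sep}(d,\varepsilon)$ be the least $n$ such that, for every $\mathcal X,\mathcal Y,\ell$ and every $\mathcal R$ of VC dimension at most $d$, some separate learner has regret at most $\varepsilon$ for all $\mathsf P,h,h^{(e)}$.

With access to both models, $O(d/\varepsilon^2)$ examples suffice: find $r\in\mathcal R$ by empirical risk minimization and output $w=2-r$ and $w^{(e)}=1$. Any larger cost is therefore due to separate training.

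## 3 The Price of Separate Training

**Theorem 3.1.** As $\varepsilon\to0$, uniformly over integers $d\ge2\log_2(1/\varepsilon)$,

$$n_{\rm sep}(d,\varepsilon)=d\cdot\exp\big(\varepsilon^{-1+o(1)}\big).$$

In this range, the best achievable regret is about $1/\log(n/d)$, compared with $\sqrt{d/n}$ for joint training. The upper bound is derived in Section 4. The lower bound holds under conditions that make joint learning easy.

**Theorem 3.2.** For every $\zeta\in(0,1)$, all sufficiently small $\varepsilon$, and every integer $d\ge2\log_2(1/\varepsilon)$, there are a finite set $\mathcal X$ and a class $\mathcal R$ of at most $2^d$ rejectors for which any separate learner with regret at most $\varepsilon$ needs

$$n\ge d\cdot\exp(\varepsilon^{-1+\zeta}).$$

This holds even if $\mathsf P_{\rm x}$ is uniform, there are four labels, $\ell$ is the zero-one loss, and $\mathcal R$ is promised to contain a Bayes-optimal rejector.

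The proof is in Appendix B. Informally, it starts from the observation that a successful score must be *local*. If a model's loss rises slightly throughout a region described by the class, its score there must usually move accordingly, whatever happens to the loss elsewhere. Otherwise, an expert whose loss lies between the two versions would be compared incorrectly with one of them.

Locality can be iterated, as in Razborov's (1992) argument on submodular complexity measures. After $k$ halvings, the score depends only on the loss in a cell of mass $2^{-k}$, which a small sample misses. However, each step can use a loss gap of only $1/k$, so it fails with probability about $k\varepsilon$. Adding these probabilities limits the argument to $k\approx\varepsilon^{-1/2}$.

To reach $k\approx1/\varepsilon$, we round the score to a stable label and study its Wiener chaos expansion under a Gaussian loss function. The inputs form a Reed–Muller code. This lets us reconstruct the regions where locality fails from those where it holds.

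> **Two-Step Density-Ratio Estimation.** The same construction applies to testing between two distributions, where a separate learner is a generative classifier.
>
> **Corollary 3.3.** Let $\mathcal X,\mathcal R$ be as in Theorem 3.2. Suppose that positive functions $\hat\mu$ and $\hat\nu$ are computed from $n$ samples of $\mu$ and of $\nu$, respectively, with shared randomness. Consider all pairs $\mu,\nu$ with uniform-relative densities at most $2$ whose equal-prior Bayes classifier lies in $\mathcal R$. If the best rule $[\![\hat\mu/\hat\nu\le\tau]\!]$ has expected excess error at most $\varepsilon$ on all such pairs, then $n\ge d\exp(\varepsilon^{-1+\zeta})$.

## 4 Ideal Distributions from Multi-Scale Loss Estimates

To match the lower bound, we replace the conditional loss in (1) by an estimate that passes a family of tests. The following boosting lemma is standard (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021).

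**Lemma 4.1.** Let $(X,L)$ have any law on $\mathcal X\times[0,1]^M$, and consider any family of tests $\psi:\mathcal X\times[0,1]^M\to\mathbb R^M$ with $\|\psi\|_2\le1$. Start from $D=0$. While some test satisfies

$$\big|\mathbb E[(L-D(X))\cdot\psi(X,D(X))]\big|>1/T,$$

add $\pm\psi(\cdot,D)/T$ to $D$, using the sign of this expectation, and clip to $[0,1]^M$. This procedure stops after at most $MT^2$ updates.

The difficulty is a circularity. Each estimate should be unbiased on the set where it beats its partner, but this set is more complicated than either estimate. Stronger tests make it more complicated still. We resolve this by averaging over test strengths.

**Test Classes.** For $M\ge2$ and $\varepsilon\le1/2$, set

$$\gamma=\Big\lceil\frac{2\log M+20}{\varepsilon}\Big\rceil^{-1},\quad K=1+\Big\lceil\frac2\gamma\log\frac1\gamma\Big\rceil,\quad T=\frac M{\gamma^2},\quad s_j=(C_0M^2T^2)^j,$$

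where $C_0$ is a sufficiently large absolute integer.

A *program of size $s$* is a list of $s$ instructions, each creating a real register. An instruction either loads an integer from $\{0,\dots,T\}$, loads an argument $v$, loads $r(x)$ for a specified $r\in\mathcal R$, or applies one of $+,-,\times,\div,\min,\max,\exp$ to earlier registers. Division by zero returns zero. Let $\mathcal T_j$ consist of the functions $\psi:\mathcal X\times[0,1]\to[-1,1]$ of $(x,v)$ computed by programs of size at most $s_j$.

**Definition 4.2.** Given one model's losses on a sample, let $a_j$ be the output of the scalar case of Lemma 4.1 for the empirical law and the tests $\mathcal T_j$, for $j\in[K]$. Put

$$b_K=a_K,\qquad b_j=\gamma a_j+(1-\gamma)b_{j+1}\quad(j<K).$$

The model's *multi-scale ideal distribution* is the reweighting of $\mathsf P_{\rm x}$ by $w=\exp(-b_1/\gamma)$.

The construction needs no shared randomness, and each model may use its own sample. Given $M$ weights, we route by

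$$r_m(x)=\frac{e^{-c_m/\gamma}w_m(x)}{\sum_{m'}e^{-c_{m'}/\gamma}w_{m'}(x)}.\tag{2}$$

Let $\mathcal R_M$ be the set of deterministic routers $r^\circ$ such that, for each $m$, either $r^\circ_m$ or $1-r^\circ_m$ lies in $\mathcal R$.

**Theorem 4.3.** Let $\mathcal R$ have VC dimension at most $d$, where $d\ge1$, and let $\beta\in(0,1)$. Suppose that

$$n\ge\big(d+\log(1/\beta)\big)\exp\Big(\frac{C\log M\,\log^2(M/\varepsilon)}{\varepsilon}\Big)$$

for a suitable absolute constant $C$. Each run of Definition 4.2 has a success event of probability at least $1-\beta$ that depends only on that run. For any $M$ models whose runs succeed, the router (2) satisfies

$$\mathcal L(r;c)\le\inf_{r^\circ\in\mathcal R_M}\mathcal L(r^\circ;c)+\varepsilon\qquad\text{for all }c\in[0,1]^M.$$

The proof is in Appendix C. The benchmark is chosen afresh for each set of models and each cost vector, while every weight is trained once.

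For $M=2$ and $c=0$, the router (2) is the average of the rules $[\![w/w^{(e)}\le U/(1-U)]\!]$ over uniform $U\in(0,1)$. The best threshold is at least as good as this average. Applying Theorem 4.3 with accuracy $\varepsilon/3$ and $\beta=\varepsilon/3$ gives

$$n_{\rm sep}(d,\varepsilon)\le d\cdot\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big).$$

Together with Theorem 3.2, this proves Theorem 3.1.

## 5 Conclusion

Learning ideal distributions one model at a time multiplies the worst-case sample size by $\exp(\varepsilon^{-1+o(1)})$. No choice of divergence, loss, or architecture for the separate learners avoids this factor. This gives a statistical reason to train density-ratios jointly, as Soen et al. (2026) do. It would be useful to know which benchmark classes admit cheap separate training, and how little must be shared between models to restore a polynomial rate.

## References

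- M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12, 1984.
- C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory* 16, 1970.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
- C. Dwork, P. Tankala. Supersimulators. arXiv:2509.17994, 2025.
- P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. *Inf. Process. Lett.* 43, 1992.
- P. Goldberg. Some discriminant-based PAC algorithms. *JMLR* 7, 2006.
- P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
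- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- W. Jitkrittum et al. When does confidence-based cascade deferral suffice? *NeurIPS*, 2023.
- W. Jitkrittum et al. Universal model routing for efficient LLM inference. arXiv:2502.08773, 2025.
- P. Long, R. Servedio, H. Simon. Discriminative learning can succeed where generative learning fails. *Inf. Process. Lett.* 103, 2007.
- D. Madras, T. Pitassi, R. Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.
- A. Mao, C. Mohri, M. Mohri, Y. Zhong. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
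- A. Soen, R. Thobaben, J. Jaldén, R. Nock. Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557, 2026.
- S. Somerstep et al. CARROT: A cost aware rate optimal router. arXiv:2502.03261, 2025.
- M. Sugiyama, T. Suzuki, T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.
- L. Tomaselli, V. Ventura, L. Wasserman. Robust simulation based inference. arXiv:2508.02404, 2025.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Limitations

Theorem 3.1 is a worst-case statement, and we do not determine its $o(1)$ term. The lower bound does not cover methods whose shared features are trained on both models' losses, or methods that fit more than a threshold after pairing. The algorithm searches large test classes and is not computationally efficient.

## B Lower Bound for Separate Learners

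### B.1 Helper Lemmas

The first lemma removes the oracle threshold and the learners' access to the models.

**Lemma B.1.** Let $\mathcal X=\mathcal Z\times\{\pm1\}$ be finite, and let $\mathcal C$ be a family of functions $\chi:\mathcal Z\to\{\pm1\}$. Let $\mathcal R$ consist of the rejectors $r_\chi(z,\sigma)=[\![\sigma=\chi(z)]\!]$. Suppose that a separate learner has regret at most $\varepsilon$ under the promises of Theorem 3.2, and that $n+2\sqrt{|\mathcal X|}\le\varepsilon|\mathcal X|$.

Then there is a random element $\omega$, containing i.i.d. uniform points $z_1,\dots,z_n\in\mathcal Z$, that determines functions $A_F,A^{(e)}_F:\mathcal Z\to\mathbb R$ for every $F:\mathcal Z\to[-\frac12,\frac12]$, with the following properties.

1. $A_F$ is a function of $\omega$ and $n$ bits. The $i$th bit is a function of $\omega$ and $F(z_i)$.
2. If $\chi\cdot(F-G)\ge0$ for some $\chi\in\mathcal C$, then for an independent uniform $z$,
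$$\mathbb E\Big[|F-G|(z)\,\big[\!\big[(F-G)(z)\,(A_F-A_G^{(e)})(z)\le0\big]\!\big]\Big]\le6\varepsilon.$$

*Proof.* For each $x=(z,\sigma)$, draw independent fair bits $\xi_1(x),\xi_2(x)$ and an independent uniform $U(x)\in[0,1]$. Put $E_F(x)=[\![U(x)\le\frac12+\sigma F(z)]\!]$. These variables define a random instance. Given $X=x$, the label is $(J,\xi_J(x))$ for a fresh uniform $J\in\{1,2\}$. The models predict

$$h(x)=(1,\xi_1(x)\oplus E_F(x)),\qquad h^{(e)}(x)=(2,\xi_2(x)\oplus E_G(x)).$$

Their conditional losses are $(1+E_F)/2$ and $(1+E_G)/2$.

Let $\tilde\xi(x)$ equal $(\xi_1,\xi_2)(x)$ at sampled inputs, and $(\xi_1\oplus E_F,\xi_2\oplus E_G)(x)$ elsewhere. Let $\omega$ consist of the sampled inputs, their values of $J$ and $U$, the seed, and $\tilde\xi$. The array $\tilde\xi$ is uniform given the sampled inputs, their values of $J$, and all of $U$. Hence the law of $\omega$ does not depend on $F,G$, and the unsampled values of $U$ are i.i.d. uniform given $\omega$.

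The view of $\mathcal A$ is determined by $\omega$ and the $n$ sampled bits of $E_F$. The same holds for $\mathcal A^{(e)}$ and $E_G$. Define

$$A_F(z)=\log w(z,-1)-\log w(z,1),$$

and define $A_G^{(e)}$ in the same way from $w^{(e)}$. This gives property 1.

Under the hypothesis of property 2, $E_F\ge E_G$ where $r_\chi=1$, and $E_F\le E_G$ elsewhere. So $r_\chi$ is Bayes-optimal, and the best threshold rule $r$ satisfies

$$\mathbb E\sum_x|E_F-E_G|(x)\,[\![r(x)\ne r_\chi(x)]\!]\le2\varepsilon|\mathcal X|.$$

We replace $|E_F-E_G|(x)$ by its mean $|F-G|(z)$. Sampled inputs contribute an error of at most $n$. Given $\omega$, the other errors are independent and centred, with variance at most $1/4$. Within each level set of $r_\chi$, the mistakes of any threshold rule form an initial segment of an ordering determined by $w/w^{(e)}$. Doob's $L^2$ inequality bounds the expected largest absolute partial sum in each ordering by $\sqrt{|\mathcal X|}$. Therefore

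$$\mathbb E\sum_{x=(z,\sigma)}|F-G|(z)\,[\![r(x)\ne r_\chi(x)]\!]\le3\varepsilon|\mathcal X|.\tag{3}$$

If $r=r_\chi$ at both $(z,1)$ and $(z,-1)$, then $\chi(z)(A_F-A_G^{(e)})(z)>0$. Thus every $z$ contributing to property 2 contributes at least one term to (3). Dividing by $|\mathcal Z|=|\mathcal X|/2$ completes the proof. ∎

The next lemma rounds nearby distributions to the same point. It adapts the recursion for private and replicable interior points (Bun et al., 2015; Impagliazzo et al., 2022). For distributions on $\{0,\dots,R-1\}$, let $\Delta(\mu,\nu)=\max_I|\mu(I)-\nu(I)|$, where $I$ ranges over intervals.

**Lemma B.2.** For $N\ge2$ and $R=2^{2^N}$, there is a random map $\Psi$ from such distributions to $\{0,\dots,R-1\}$ such that $\Psi(\mu)$ lies between the extreme points of the support of $\mu$, and

$$\Pr[\Psi(\mu)\ne\Psi(\nu)]\le O(\log N)\,\Delta(\mu,\nu).$$

*Proof.* On a domain of size $R$, taking a common uniformly random quantile achieves the factor $R$. We show that a factor $\lambda$ for size $R+1$ gives a factor $10\lambda+30$ for size $2^R$. Three applications prove the lemma.

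For $0\le j\le R$, let $m_\mu(j)$ be the largest mass of a dyadic interval of length $2^j$. Let $\mu^\circ$ be the law of $\min\{j:m_\mu(j)\ge U\}$, with $U$ uniform on $[0.6,0.8]$. The distribution functions of $\mu^\circ$ and $\nu^\circ$ differ by at most $5\Delta(\mu,\nu)$, so $\Delta(\mu^\circ,\nu^\circ)\le10\Delta(\mu,\nu)$.

Apply the given map to $\mu^\circ$, obtaining $j$. Then $m_\mu(j)\ge0.6$, and either $j=0$ or $m_\mu(j-1)<0.8$. Let $I$ be the unique dyadic interval of length $2^j$ with mass at least $0.6$. Its *candidates* are its endpoints and, if $j>0$, the last point of its left half.

Call $\min\{\mu([0,a]),\mu([a,\infty))\}$ the *depth* of $a$. The points of depth at least $0.1$ form an interval of mass greater than $0.8$. This interval meets $I$ and, if $j>0$, does not fit in either half of $I$. It therefore contains a candidate. Output the first candidate whose depth exceeds an independent uniform number in $(0,0.1)$.

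The desired bound is trivial if $\Delta(\mu,\nu)\ge0.2$. Otherwise, equal values of $j$ give equal intervals $I$. The values of $j$ differ with probability at most $10\lambda\Delta(\mu,\nu)$, and each of the three depth tests differs with probability at most $10\Delta(\mu,\nu)$. ∎

The third lemma is a Poincaré-type inequality that tolerates exceptional groups of coordinates. Let $\mathcal F$ be a finite set with a distinguished element $0$, and let $e_0\in\mathbb R^{\mathcal F}$ be its basis vector. Given a finite family $(J_u)_{u\in\mathcal U}$ of subsets of $\mathcal F$, write $J(B)=\bigcup_{u\notin B}J_u$.

**Lemma B.3.** Let $V\subseteq\mathbb R^{\mathcal F}$ be a subspace and $k\ge1$ an integer. Suppose that

$$v_0^2\le\Lambda\sum_{\kappa\in J(B)}v_\kappa^2\qquad\text{for all }v\in V\text{ and }B\subseteq\mathcal U\text{ with }|B|<k.\tag{4}$$

Let $\alpha$ be a finite-valued measurable function on $\mathbb R^{\mathcal F}$ that is invariant under translation by $V^\perp$. For a standard Gaussian vector $\theta$, let $I_u$ be the probability that $\alpha(\theta)$ changes when the coordinates in $J_u$ are resampled. Then for $s\in(0,1)$ and an independent $H\sim\mathcal N(0,1)$,

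$$\Pr[\alpha(\theta)\ne\alpha(\theta+sHe_0)]\le\frac1k\sum_uI_u+s^2\Lambda k+s.$$

*Proof.* Let $T_{a,l}$ be the $l$th derivative tensor of $y\mapsto\Pr[\alpha(\theta+y)=a]$ at $y=0$. By invariance, $T_{a,l}\in V^{\otimes l}$. Parseval's identity for Hermite expansions shows that

$$\frac1{l!}\sum_aT_{a,l}(\kappa_1,\dots,\kappa_l)^2$$

defines a probability distribution on finite sequences $(\kappa_1,\dots,\kappa_l)$ in $\mathcal F$, with $l\ge0$.

Suppose that the pairs $(\theta_\kappa,\theta'_\kappa)$ are independent, and each is jointly Gaussian with standard marginals and correlation $\varrho_\kappa$. Mehler's formula (Janson, 1997, Chapter 4) gives

$$\Pr[\alpha(\theta)=\alpha(\theta')]=\mathbb E\prod_{i\le l}\varrho_{\kappa_i}.\tag{5}$$

Let $B_i$ be the set of $u$ for which $J_u$ contains one of $\kappa_1,\dots,\kappa_i$. By (5), $\mathbb E|B_l|=\sum_uI_u$.

Fixing all but one index of $T_{a,l}$ leaves a vector in $V$. Apply (4) in the $i$th index, and sum over $a$ and the later indices. Whenever $|B_{i-1}|<k$, this yields

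$$\Pr[\kappa_i=0\mid l,\kappa_{<i}]\le\Lambda\Pr[\kappa_i\in J(B_{i-1})\mid l,\kappa_{<i}].$$

The event on the right enlarges $B_{i-1}$, so it occurs at most $k$ times while $|B_{i-1}|<k$. Writing $l_0=|\{i:\kappa_i=0\}|$, we obtain $\mathbb E\big[l_0[\![|B_l|<k]\!]\big]\le\Lambda k$.

Now take $\varrho_0=\sqrt{1-s^2}$ and all other correlations equal to $1$. Since $1-\varrho_0^{l_0}\le s^2l_0$, equation (5) gives

$$\Pr[\alpha(\theta)\ne\alpha(\theta')]\le\Pr[|B_l|\ge k]+s^2\Lambda k\le\frac1k\sum_uI_u+s^2\Lambda k.$$

The KL-divergence between the laws of $(\theta,\theta')$ and $(\theta,\theta+sHe_0)$ is $(1-\varrho_0)^2/(2s^2)\le s^2/2$. Pinsker's inequality completes the proof. ∎

### B.2 A Gaussian Field on a Reed–Muller Code

Fix an integer $t\ge5$, and let $q$ be a prime that is sufficiently large in terms of $t$. Put $\mathcal U=\mathbb F_q^{t^2}$ and $N=|\mathcal U|=q^{t^2}$. Let $\mathcal P$ be the set of polynomials $\mathcal U\to\mathbb F_q$ of total degree at most $\lfloor q/(2t)\rfloor$. Its dimension is $\Omega_t(N)$, so $|\mathcal P|\ge4^N$.

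We read polynomials along random curves, following Gemmell and Sudan (1992). A *curve* is a map $g:\mathbb F_q\to\mathcal U$ whose coordinates have degree at most $t$. The values of a uniformly random curve are uniform and $(t+1)$-wise independent.

A *probe* is a pair $(g,i)$ with $i\in[q]$. It reads the values $p(g(1)),\dots,p(g(i))$ of $p\in\mathcal P$. Let $\Pi$ be the set of probes. A tuple $\pi\in\Pi^j$ partitions $\mathcal P$ into nonempty *cells* on which all its readings are constant.

Let $\mathcal F$ consist of $0$ and all triples $(j,\pi,C)$ with $j\in[N]$, $\pi\in\Pi^j$, and $C$ a cell of $\pi$. Define functions on $\mathcal P$ by

$$\varphi_0=1,\qquad\varphi_{(j,\pi,C)}=\frac{\mathbf 1_C}{\sqrt{N|\Pi|^j}},\qquad\Phi_\theta=\sum_{\kappa\in\mathcal F}\theta_\kappa\varphi_\kappa.$$

For standard Gaussian $\theta$, each $\Phi_\theta(p)$ has law $\mathcal N(0,2)$.

Put $\Gamma_{u,a}=\{p\in\mathcal P:p(u)=a\}$, and let $\mathcal G$ consist of these $qN$ sets and the empty set. For $\Gamma\in\mathcal G$, let $J_\Gamma$ index the features supported in $\Gamma$. Resampling these coordinates leaves $\Phi_\theta$ unchanged outside $\Gamma$.

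**Lemma B.4.** Let $p\in\mathcal P$ and $\mathcal P_0\subseteq\mathcal P\setminus\{p\}$, with $|\mathcal P_0|\le2^{N-2}$. Set

$$V=\operatorname{span}\{(\varphi_\kappa(p'))_{\kappa\in\mathcal F}:p'\in\mathcal P_0\},\qquad J_u=\bigcup_{a\ne p(u)}J_{\Gamma_{u,a}}.$$

Then (4) holds with $k=Nq^{-t-1}$ and $\Lambda=Nq^{t+4}$.

*Proof.* Fix $B$ with $|B|<k$. Each $v\in V$ has the form $v_\kappa=\int\varphi_\kappa\,d\mu$ for a signed measure $\mu$ supported on $\mathcal P_0$. In particular, $v_0=\mu(\mathcal P)$. For uniform $\pi\in\Pi^j$, put

$$W_j=\mathbb E_\pi\sum_{C:\,(j,\pi,C)\in J(B)}\mu(C)^2,\qquad\text{so that}\qquad\sum_{\kappa\in J(B)}v_\kappa^2=\frac1N\sum_{j=1}^NW_j.$$

Call a curve *good* if at most $t$ parameters map into $B$. Draw independent uniform probes $\pi_1,\dots,\pi_N$, with curves $g_1,\dots,g_N$. The probability that some curve is not good is at most $N(q\cdot q^{-t-1})^{t+1}=q^{-t}$.

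By the Schwartz–Zippel lemma, each probe distinguishes a given $p'\ne p$ from $p$ with probability at least $1/2$. Hence, with probability at least $1/2$, all curves are good and every member of $\mathcal P_0$ is distinguished from $p$. Let $E_j$ be the set of polynomials first distinguished from $p$ by $\pi_j$. On this event $v_0=\sum_j\mu(E_j)$, so

$$\tfrac12|v_0|\le\sum_{j=1}^N\mathbb E\big[|\mu(E_j)|\,[\![g_j\text{ is good}]\!]\big].\tag{6}$$

Say that a cell of a $j$-tuple has *type $i$* if it agrees with $p$ on every probe except the $i$th, and disagrees with $p$ at a point outside $B$ read by the $i$th probe. The feature of such a cell lies in $J(B)$. The $j$ types are mutually exclusive and the probes are exchangeable. Therefore

$$\mathbb E_\pi\sum_{C\text{ of type }j}\mu(C)^2\le W_j/j.\tag{7}$$

Suppose that $g_j$ is good and $p'\circ g_j\ne p\circ g_j$. The difference has degree at most $q/2$, so it is nonzero at more than $t$ parameters. There is thus a first $i'$ with $g_j(i')\notin B$ at which it is nonzero.

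Group these polynomials $p'$ by $i'$ and their first $i'$ readings. Before position $i'$, at most $t$ readings can differ from those of $p$. So there are at most $q^{t+2}$ groups, and each is a cell of the corresponding probe $(g_j,i')$.

Whether $\pi_j=(g_j,i)$ distinguishes $p'$ from $p$ is constant on each group. It always does if $i'\le i$, and its readings are constant on the group if $i'>i$. Consequently, $E_j$ is a disjoint union of at most $q^{t+2}$ sets, each a type-$j$ cell of some tuple $(\pi_1,\dots,\pi_{j-1},(g_j,i'))$.

Apply Cauchy–Schwarz, sum over the $q$ values of $i'$, and use (7):

$$\mathbb E\big[\mu(E_j)^2[\![g_j\text{ is good}]\!]\big]\le q^{t+3}W_j/j.$$

Substituting in (6) and applying Cauchy–Schwarz again gives

$$v_0^2\le4q^{t+3}(1+\log N)\sum_jW_j\le Nq^{t+4}\sum_{\kappa\in J(B)}v_\kappa^2.\qquad∎$$

### B.3 Proof of Theorem 3.2

**Parameters.** Choose $t\ge5$ with $t^2/(t^2+3t+21)>1-\zeta$. Let $q$ be the largest prime for which $\varepsilon_1=q^{-3t-21}/N$ is at least $\varepsilon$. Bertrand's postulate gives $N=\Omega_t(\varepsilon^{-t^2/(t^2+3t+21)})$. Set

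$$d_0=\lfloor d/2\rfloor,\qquad n=d_0\lfloor2^N/q\rfloor,\qquad\eta=q^{-t-8}/N.$$

For small $\varepsilon$, we have $n\ge d\exp(\varepsilon^{-1+\zeta})$. Since a learner can discard examples, it suffices to rule out regret at most $\varepsilon_1$ with exactly $n$ examples.

Let $\mathcal Z=[d_0]\times\mathcal P$, viewed as $d_0$ blocks. For each $\mathcal B\subseteq[d_0]$ and $\Gamma\in\mathcal G$, put in $\mathcal C$ the function with $\chi(b,p)=-1$ exactly when $b\in\mathcal B$ and $p\notin\Gamma$. The resulting class has $|\mathcal R|\le2^{d_0}(qN+1)\le2^d$. Suppose that a learner with regret at most $\varepsilon_1$ exists. Lemma B.1 applies because $|\mathcal P|\ge4^N$.

Let $F_\theta$ be $\Phi_\theta/(2q)$ clipped to $[-\frac12,\frac12]$. Independently draw $\omega$, a uniform test point $(b,p)$, and standard Gaussian vectors $\theta^{b'}$ for the blocks $b'\ne b$. Call these variables the *background*. Define $A(\theta)=A_F(b,p)$, where $F$ equals $F_\theta$ on block $b$ and $F_{\theta^{b'}}$ on each other block $b'$.

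**Step 1: Locality.** Fix $\Gamma\in\mathcal G$ and $y,y'\in[-1/N,1/N]$ with $y'\ge y+\eta$. Let $\theta$ be an independent standard Gaussian vector, and obtain $\theta'$ by resampling $J_\Gamma$. We claim that

$$\Pr\big[p\notin\Gamma,\ A(\theta'+y'e_0)\le A(\theta+ye_0)\big]\le q^{-2t-11}.\tag{8}$$

Put $\delta=(y'-y)/2$. Consider a reference experiment in which every block $b'$, including $b$, receives an independent standard Gaussian $\theta^{b'}$ and an independent uniform sign $\varsigma_{b'}$. On block $b'$, set

$$F=F_{\theta^{b'}},\qquad G=\begin{cases}F_{\theta^{b'}+\varsigma_{b'}\delta e_0}&\text{outside }\Gamma,\\-1/2&\text{on }\Gamma.\end{cases}$$

The pair $(F,G)$ is independent of $(\omega,b,p)$. It satisfies the hypothesis of Lemma B.1(2) with $\mathcal B=\{b':\varsigma_{b'}=1\}$. If $p\notin\Gamma$ and $|\Phi_{\theta^b}(p)|\le q-1$, then $(G-F)(b,p)=\varsigma_b\delta/(2q)$. So the event

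$$\mathcal E=\{p\notin\Gamma,\ \varsigma_b\,(A_G^{(e)}-A_F)(b,p)\le0\}$$

has probability at most $24q\varepsilon_1/\eta+2e^{-(q-1)^2/4}$.

Now replace $(\theta^b,\varsigma_b)$ first by $(\theta+ye_0,1)$ and then by $(\theta'+y'e_0,-1)$, keeping the other blocks fixed. Each experiment is within total variation $1/N$ of the reference experiment conditioned on that sign. Both produce the same $G$, since $y+\delta=y'-\delta$ and $\Phi_\theta=\Phi_{\theta'}$ outside $\Gamma$.

If $p\notin\Gamma$ and $\mathcal E$ fails in both experiments, then

$$A(\theta+ye_0)<A_G^{(e)}(b,p)<A(\theta'+y'e_0).$$

The probability in (8) is therefore at most $2\Pr[\mathcal E]+2/N$. Since $q\varepsilon_1/\eta=q^{-2t-12}$ and $t^2\ge2t+12$, this proves (8).

**Step 2: Rounding.** Call the background *regular* if block $b$ contains at most $2^{N-2}$ of the draws $z_i$ and none equals $(b,p)$. By Markov's inequality, this has probability $1-O(1/q)$. Let $\mathcal P_0$ be the set of polynomials sampled in block $b$, and define $V$ and $J_u$ as in Lemma B.4.

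For a regular background, Lemma B.1(1) shows that $A$ takes at most $2^{2^N}$ values and is invariant under $V^\perp$. Replace its values by their ranks. Put $n_1=q^{t+5}$, and let $\mu_\theta$ be the empirical distribution of

$$A(\theta+i\eta e_0),\qquad i=1,\dots,n_1.$$

Draw $\Psi$ from Lemma B.2 independently and set $\alpha(\theta)=\Psi(\mu_\theta)$. This function is also invariant under $V^\perp$. For other backgrounds, let $\alpha$ be constant.

**Step 3: The label is stable.** Apply (8) to consecutive multiples of $\eta$, and again with $\theta,\theta'$ exchanged. When all these comparisons hold, the distribution functions of $\mu_\theta$ and $\mu_{\theta'}$ differ by at most $1/n_1$. Lemma B.2 gives

$$\Pr[p\notin\Gamma,\ \alpha(\theta)\ne\alpha(\theta')]\le2n_1q^{-2t-11}+\frac{O(\log N)}{n_1}\le q^{-t-4}.$$

We can resample $J_u$ by successively resampling $J_{\Gamma_{u,a}}$ for $a\ne p(u)$. Thus $\mathbb E I_u\le q^{-t-3}$, where the expectation is over the background and $\Psi$.

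Take $s=q^{-2}/N$. Apply Lemmas B.3 and B.4 for each regular background and each $\Psi$, and then average:

$$\Pr[\alpha(\theta)\ne\alpha(\theta+sHe_0)]\le q^{-2}+q^{-1}+s.\tag{9}$$

**Step 4: The label must change.** With probability $1-O(1/q)$, we have $1/q\le|H|\le q$. Fix such an $H$. Since $|sH|\ge n_1\eta$, one of the two lists

$$(i\eta)_{i\in[n_1]},\qquad(sH+i\eta)_{i\in[n_1]}$$

lies above the other by at least $\eta$. Both lie in $[-1/N,1/N]$.

Apply (8) with $\Gamma=\emptyset$ to all $n_1^2$ pairs. Except with probability $n_1^2q^{-2t-11}=1/q$, all values of $A$ from one list exceed all values from the other. For a regular background, the supports of $\mu_\theta$ and $\mu_{\theta+sHe_0}$ then lie in disjoint intervals, so their labels differ.

The probability in (9) is therefore $1-O(1/q)$, a contradiction for large $q$. ∎

### B.4 Proof of Corollary 3.3

The preceding proof uses the learner only through the conclusions of Lemma B.1. To obtain them here, take

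$$\mu(z,\sigma)=\frac{1/2-\sigma F(z)}{|\mathcal Z|},\qquad\nu(z,\sigma)=\frac{1/2-\sigma G(z)}{|\mathcal Z|},$$

and let output $1$ stand for $\nu$. A draw from $\mu$ consists of a uniform $z_i$ and a sign determined by $F(z_i)$ and an independent uniform number. Let $\omega$ contain these points and numbers, their counterparts for $\nu$, and the seed. Define $A_F,A^{(e)}_G$ as before from $w=\hat\mu$ and $w^{(e)}=\hat\nu$.

Property 1 is immediate. The expected excess error equals the left side of (3) divided by $|\mathcal X|$, which gives property 2. ∎

## C Upper Bound for Multi-Scale Ideal Distributions

### C.1 Helper Lemmas

*Proof of Lemma 4.1.* Clipping cannot increase the distance to $L$. Each update therefore lowers $\mathbb E\|L-D\|_2^2$ by more than $2/T^2-1/T^2$. This quantity starts at no more than $M$. ∎

In Definition 4.2, it follows that $a_j$ has a program of size at most $2T^2s_j$. We call a run *successful* if

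$$\big|\mathbb E_{\mathsf P}[(L-a_j(X))\psi(X,a_j(X))]\big|\le2/T\qquad\text{for all }j\le K,\ \psi\in\mathcal T_j.\tag{10}$$

**Lemma C.1.** With the sample size of Theorem 4.3, a run succeeds with probability at least $1-\beta$.

*Proof.* Put $s=s_{K+1}$. Consider all functions $(x,L)\mapsto(L-a(x))\psi(x,a(x))$, where $a$ and $\psi$ have programs of size at most $s$ and ranges in $[0,1]$ and $[-1,1]$, respectively.

On $n$ points, Sauer's lemma leaves at most $T+2+(en/d)^d+7s^2$ distinct choices per instruction. The logarithm of the number of value vectors of these functions is therefore $O(s\log s+sd\log(en/d))$.

Symmetrization, Massart's lemma, and McDiarmid's inequality bound their uniform deviation, with probability at least $1-\beta$, by

$$O\Bigg(\sqrt{\frac{s\log s+sd\log(en/d)+\log(2/\beta)}{n}}\Bigg).$$

This is at most $1/T$ once $n\ge(d+\log(1/\beta))(sT)^{C_1}$, for an absolute constant $C_1$. The stopping condition of Lemma 4.1 then gives (10). Finally,

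$$\log(sT)=O(K\log T)=O\big(\varepsilon^{-1}\log M\,\log^2(M/\varepsilon)\big).\qquad∎$$

For $v\in\mathbb R^M$, let $\operatorname{sm}(v)$ be the probability vector proportional to $e^{-v/\gamma}$. We use three standard facts:

$$v\cdot\operatorname{sm}(v)\le\min_mv_m+\gamma\log M,\tag{11}$$

$$(v-v')\cdot(\operatorname{sm}(v)-\operatorname{sm}(v'))\le0,\tag{12}$$

$$\|\operatorname{sm}(v)-\operatorname{sm}(v')\|_1\le2\|v-v'\|_\infty/\gamma.\tag{13}$$

The first follows from the Gibbs variational principle. The second holds because $\operatorname{sm}$ is the gradient of a concave function, and the third follows by differentiation.

### C.2 Proof of Theorem 4.3

Fix $M$ successful runs. From now on, $L,a_j,b_j$ are vectors indexed by the models. Write $\langle f,g\rangle=\mathbb E[f\cdot g]$, use $\odot$ for the coordinatewise product, and put $\delta=3M/T=3\gamma^2$. Assume first that all costs are multiples of $1/T$.

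Let $u_j=c+\sum_{i\le j}\gamma(1-\gamma)^{i-1}a_i$. For every $j<K$, the router (2) can be written as

$$r=\operatorname{sm}(c+b_1)=\operatorname{sm}\big(u_j+(1-\gamma)^jb_{j+1}\big).$$

**Step 1: Auxiliary joint predictors.** For the analysis only, we construct $D_j:\mathcal X\to[0,1]^M$ successively for $j=1,\dots,K-1$. Associate with them

$$r^j=\operatorname{sm}\big(u_j+(1-\gamma)^jD_j\big),\qquad G_j=\sum_{i\le j}(D_i-a_i),$$

$$W_j=\sum_me^{G_{j,m}}(2-D_{j,m}),\qquad\pi_{j,m}=e^{G_{j,m}}/W_j.$$

Once the earlier predictors are fixed, $r^j$ and $\pi_j$ are functions of $(x,D_j(x))$ with $\ell_1$ norm at most $1$. Apply Lemma 4.1 under $\mathsf P$ to obtain $D_j$ such that

$$|\langle L-D_j,\psi\rangle|\le1/T\qquad\text{for }\psi\in\{r^j,\ \pi_j,\ \pi_{j-1}\odot(1-a_j)\}.\tag{14}$$

The third test is omitted for $j=1$.

Each of the at most $MT^2$ updates adds $O(M)$ instructions to a program that already holds $a_j$ and the earlier quantities. All quantities through level $j$ are therefore computed by one program of size at most

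$$4MT^2s_j+O(jM^2T^2)\le s_{j+1}-4,$$

provided $C_0$ is large enough. In particular, the functions $r^j_m(x)$, $\pi_{j,m}(x)$, and $\pi_{j,m}(x)(1-v)$ belong to $\mathcal T_{j+1}$. The separately trained predictors above level $j$ thus pass these tests by (10).

**Step 2: Telescoping across scales.** By (12),

$$\langle b_{j+1}-D_j,r\rangle\le\langle b_{j+1}-D_j,r^j\rangle\le\delta.$$

The second inequality uses (10), (14), and the fact that $b_{j+1}$ is a convex combination of the $a_i$ with $i>j$. Since $b_{j+1}-b_j=\gamma(b_{j+1}-a_j)$, summing over $j<K$ gives

$$\langle a_K-b_1,r\rangle\le\gamma K\delta+\gamma\,\mathbb E\max_mG_{K-1,m}.\tag{15}$$

**Step 3: The accumulated discrepancy.** Although $G_{K-1}$ has $K-1$ terms, it behaves like a transform of a bounded martingale. We control it with the potential $W_j$, in the manner of Burkholder (1984).

The function $v\mapsto e^v(2-v)$ is concave on $[0,1]$. Its tangent at $a$ gives

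$$e^{v-a}(2-v)\le(2-a)+(1-a)(v-a)\qquad(a,v\in[0,1]).$$

For $j\ge2$, combine this with $\log x\le x-1$ and $\pi_{j-1}\cdot(2-D_{j-1})=1$:

$$\mathbb E\log\frac{W_j}{W_{j-1}}\le\langle D_{j-1}-a_j,\pi_{j-1}\rangle+\langle D_j-a_j,\pi_{j-1}\odot(1-a_j)\rangle\le2\delta.$$

Each term is bounded by adding and subtracting $L$, then using (10) and (14). Also $W_1\le6M$ and $\max_mG_{j,m}\le\log W_j$. Hence (15) yields

$$\langle a_K-b_1,r\rangle\le\gamma\log(6M)+3\gamma K\delta.\tag{16}$$

**Step 4: Comparison with the benchmark.** Since $(1-\gamma)^{K-1}\le\gamma^2$, inequality (13) gives $\|r-r^{K-1}\|_1\le2\gamma$ pointwise. By (10),

$$\langle L-a_K,r\rangle\le\delta+2\gamma.\tag{17}$$

Every coordinate of $r^\circ\in\mathcal R_M$ lies in $\mathcal T_1$. So (11) and (10) give

$$\langle b_1+c,r\rangle\le\langle b_1+c,r^\circ\rangle+\gamma\log M\le\mathcal L(r^\circ;c)+\delta+\gamma\log M.\tag{18}$$

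As $1/\gamma\ge42$, we have $3\gamma K+2\le6\log(1/\gamma)+3\le1/\gamma$. Adding (16), (17), and (18) therefore gives

$$\mathcal L(r;c)-\mathcal L(r^\circ;c)\le\gamma(2\log M+4)+(3\gamma K+2)\delta\le\gamma(2\log M+7).$$

For general costs, round each down to a multiple of $1/T$. By (13), this changes the risk difference by at most $4/(\gamma T)+2/T\le3\gamma$. The total is at most $\gamma(2\log M+10)\le\varepsilon$, for every $c$ and every $r^\circ\in\mathcal R_M$. ∎
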